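# Learning Topology without Covering the Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard guarantees for learning the homology of a $d$-dimensional manifold need a sample that covers it, and are therefore exponential in $d$. We remove this requirement in low degrees for distributions that can be *stirred*, meaning that a Lipschitz random homotopy spreads every point over the distribution. Examples are bi-Lipschitz images of products of spheres, rotation groups, Grassmannians and manifolds from any fixed finite list of connected closed manifolds. We prove that every set of nearly full measure for such a distribution, slightly thickened, carries its low-dimensional topology. The mass that may be missing depends only on the degree and the condition numbers, with no further dependence on dimension or volume.

This gives an Occam's razor for topology. Suppose that the condition numbers are polynomial in $d$ and that some member of a finite list $\mathcal H$ of models approximates the distribution well enough. Then the homotopy type through degree $k\le d$ can be learned from $d^{O(k+1)}\log|\mathcal H|$ samples. The noise may be any sub-Gaussian noise that is small enough in each direction, whatever its total length. Lower bounds show that the exponent must grow linearly in $k$, and that neither the list nor the stirring can simply be dropped. The results concern sample size; we do not claim an efficient algorithm.

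## 1 Introduction

Niyogi, Smale and Weinberger [21] proposed viewing unsupervised learning as inference about the topology of a probability distribution. They asked which models suit high-dimensional data, and which of their features can be estimated without the curse of dimensionality. For Gaussian noise around a submanifold $M\subset\mathbb R^D$, they recovered the homology of $M$ from a sample whose size does not depend on $D$, provided that the noise is small and the codimension high. The sample size remains exponential in $d=\dim M$.

This is a serious limitation even in simple cases. The positions of a planar arm with a hundred joints form a torus of dimension 100. No realistic sample covers this torus by small balls, and a union of small balls around the sample is a disjoint union of balls. Yet the distribution has a short description, and a model of it can be learned from few examples. Such a model is accurate only in a statistical sense. If it misplaces a millionth of the mass, it may be wrong on exponentially many small balls, and an error on one ball can change the homology.

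Two questions arise.

1. When does a statistical approximation to a distribution determine the topology of its support?
2. Can topology be learned from a number of examples governed by the length of a description, instead of the size of a cover?

We answer both for a family of distributions that includes many high-dimensional latent variable models. Their defining property is that no place in them is special: a controlled random motion carries any point to a typical position. For these distributions, the cost of learning topology in degree $k$ has $k$ in the exponent where it previously had $d$.

The exponential dependence on $d$ in [20, 21] is unavoidable over all manifolds of given reach [1, 23]. Later work allows more noise [13], or cleans the data by density [6, 16], but still resolves every small piece of the manifold. The closest stability results are for the distance to a measure [8], under Wasserstein perturbations, and for the multicover bifiltration [4], under Prokhorov perturbations. To recover the homology of the support from them, one needs a perturbation bounded by a power of the mass of a small ball. That mass is exponentially small in $d$, whereas our tolerance in the examples above is $d^{-O(k+1)}$. Work on mismatched latent spaces [9, 10, 17] shows that topology obstructs exact or uniformly accurate fits, and that without Lipschitz bounds the obstruction can be confined to a set of arbitrarily small measure.

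Our proof borrows the idea of averaging over random deformations. It appears in the deformation theorem of Federer and Fleming [12], in the coning arguments of Linial and Meshulam [19] and Gromov [14], and in self-correction of programs [3]. The interplay of measure and homogeneity goes back to Gromov and Milman [15]. The statistical step is a version of the usual Occam and tournament arguments [5, 11].

## 2 Problem Formulation and Results

For $A\subset\mathbb R^D$ write $A^\rho=\{z:\operatorname{dist}(z,A)<\rho\}$. Probability measures $P$ and $Q$ are *$(\rho,\alpha)$-close* if

$$P(A)\le Q(A^\rho)+\alpha\quad\text{for every Borel set }A .$$

This is Prokhorov's notion of closeness. It is symmetric, as one sees by applying it to the complement of $A^\rho$, and both parameters add under composition. It holds if the total variation distance is at most $\alpha$, or if the 1-Wasserstein distance is at most $\rho\alpha$.

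The *$k$-type* of a space is the homotopy type of its $k$th Postnikov section. It determines the components and, in degrees at most $k$, the homotopy groups, the integral homology and the cohomology ring. A map inducing bijections on $\pi_0,\dots,\pi_k$ at all base points preserves the $k$-type.

### 2.1 Models for the Distribution and the Noise

Fix $\tau>0$, $K\ge1$, $L\ge\tau$ and $C\ge1$, and put

$$r=\frac{\tau}{15K^2},\qquad R=14K^2r .$$

Note that $r+R\le\tau$. Let $\nu$ be a probability measure on a compact set $M\subset\mathbb R^D$. Call a random point $y\in M$ *dominated* if

$$\mathbb P[y\notin A^r]\le C\,\nu(M\setminus A)\quad\text{for every Borel }A\subset M .$$

This holds in particular when the law of $y$ is at most $C\nu$.

**Definition.** The pair $(M,\nu)$ belongs to $\mathcal C=\mathcal C(\tau,K,L,C)$ if it has the following two properties.

1. *Retraction.* There is a continuous $\Pi:M^\tau\to M$ with $|\Pi(z)-z|\le K\operatorname{dist}(z,M)$.
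2. *Stirring.* For some $m$ there is a map $\Phi:[0,1]\times[0,1]^m\times M\to M$ with $\Phi(0,u,x)=x$ such that, for a uniform random seed $U\in[0,1]^m$:
   - (S1) $|\Phi(t,u,x)-\Phi(t',u',x')|\le L(|t-t'|+\|u-u'\|_\infty)+K|x-x'|$;
   - (S2) $\Phi(1,U,x)$ is dominated for every $x\in M$;
   - (S3) $\Phi(t,U,X)$ is dominated for every $t$, where $X\sim\nu$ is independent of $U$.

The data are independent copies of $X+\xi$ with $X\sim\nu$. The noise has *level $\sigma$* if its conditional law satisfies

$$\mathbb P[\langle\xi,e\rangle>t\mid X]\le e^{-t^2/2\sigma^2}\quad\text{for all unit vectors }e\text{ and all }t>0 .$$

This law is unknown and may depend on $X$. Isotropic Gaussian noise and the normal Gaussian noise of [21] are special cases.

#### 2.1.1 Examples

Every manifold of reach $\tau$ with a positive density belongs to such a class. Take $\Phi(t,u,x)=x$, $K=1$, $L=\tau$ and $C=1/\inf_{x\in M}\nu(\{x\}^r)$. For the means of a Gaussian mixture, $C$ is the reciprocal of the smallest weight. For a $d$-manifold, this choice makes $C$ exponential in $d$.

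Moving the points can do much better. On the torus $(S^1)^d\subset\mathbb R^{2d}$, rotate the $i$th circle through the angle $2\pi tu_i$. This gives $\tau=K=C=1$ and $L=2\pi\sqrt d$.

More generally, fix a finite list of connected closed submanifolds of Euclidean spaces, each with a smooth positive probability density. A *standard latent space* is a product, with the product measure, of any number of factors of the following kinds:

- members of the list;
- unit cubes;
- connected real or complex Stiefel manifolds, including spheres, $SO(n)$ and $U(n)$;
- real or complex Grassmannians, including projective spaces, embedded as projection matrices.

Factors of the last three kinds carry the uniform measure. Section 6 shows that bi-Lipschitz images of these spaces have condition numbers polynomial in the dimension and the bi-Lipschitz constant.

### 2.2 Main theorem

Fix a degree $k\ge0$ and put

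$$\Theta=C\left(\frac{5(k+2)^2L}{r}\right)^{k+2},\qquad \varepsilon=\frac1{25\,\Theta^2}.$$

These numbers involve neither $D$ nor the dimension or volume of $M$.

**Theorem 2.1 (Main Theorem).** *Let $(M,\nu)\in\mathcal C$. Let $\mathcal H$ be a finite list of probability measures on $\mathbb R^D$, each with at most $N$ atoms, one of which is $(r/5,\varepsilon/9)$-close to $\nu$. Suppose that the noise level and sample size satisfy*

$$\sigma\le\frac{r}{5\sqrt{2\log(9N/\varepsilon)}},\qquad n\ge\frac{41}{\varepsilon^2}\log\frac{|\mathcal H|}{\delta}.$$

*Then, with probability at least $1-\delta$, the procedure of Section 3 returns the $k$-type of $M$ and its Betti numbers $b_0,\dots,b_k$ over any field. This remains true if an adversary replaces up to $\varepsilon n/9$ of the sample points.*

Finite support is only a convenience. A continuous model can be rounded to a net, and the size of the net enters through its logarithm.

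**Corollary 2.2.** *Fix $a\ge0$ and the finite list of Section 2.1.1. There is a constant $c$ such that the following holds for all $d\ge2$, $k\le d$, $p\ge1$, $\Lambda_1\ge2$ and all $D$.*

*For each standard latent space $\mathcal X$ of dimension at most $d$, let a family of $d^a$-bi-Lipschitz maps $F_\theta:\mathcal X\to\mathbb R^D$ be given. Assume that $\theta$ ranges over a subset of $[-1,1]^p$ and that $|F_\theta(x)-F_{\theta'}(x)|\le\Lambda_1\|\theta-\theta'\|_\infty$. Suppose the data are generated by an unknown pair $(\mathcal X,\theta)$, with noise of level at most $d^{-c}$. Then*

$$n\ge d^{\,c(k+1)}\left(p\log\Lambda_1+\log\tfrac1\delta\right)$$

*samples determine the $k$-type of $\mathcal X$ with probability at least $1-\delta$.*

The geometric content is the following statement, in which the approximation $P$ need have no regularity.

**Theorem 2.3 (Stability).** *Let $(M,\nu)\in\mathcal C$, and let $P$ be $(r,\varepsilon)$-close to $\nu$.*

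1. *If $P$ is also $(r,\varepsilon)$-close to $\nu'$, where $(M',\nu')\in\mathcal C$, then $M$ and $M'$ have the same $k$-type.*
2. *If $P$ has finite support $S$, then for $i\le k$ and any coefficient field,*

$$b_i(M)=\max_{\substack{A\subset S\\ P(A)\ge1-\varepsilon}}\ \ \min_{\substack{E\subset A\\ P(E)\ge1-3\Theta\varepsilon}}\ \operatorname{rank}\big(H_i(E^{4r})\to H_i(A^{R})\big).\tag{1}$$

**Theorem 2.4 (Lower bounds).** *Consider rules that see noiseless samples and must be correct with probability at least $2/3$.*

1. *For $k\ge1$ there is $c_k$ such that, for every $\tau\le1/2$, the class $\mathcal C(\tau,c_k\tau^{-2},c_k\tau^{-2},c_k)$ contains two distributions with different $b_k$ that take at least $\tau^{-(k+1)}/3$ samples to distinguish.*
2. *For large $d$ there is a class $\mathcal C$ in dimension $D=O(d\log d)$, with $C=2$ and $1/\tau,K,L\le d^{O(1)}$, over which finding $b_0$ takes at least $2^{d/2-1}$ samples.*
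3. *There are two closed $d$-manifolds of reach at least $1$ and diameter at most $8$, with different $b_0$, whose uniform distributions take at least $2^d/3$ samples to distinguish.*

We add three remarks.

1. The first lower bound shows that the exponent of the condition number $K^2L/\tau$ in Theorem 2.1 is optimal up to an absolute constant factor. The second shows that stirring does not suffice without a restricted list of models. The third shows that a list of two models does not suffice without stirring.
2. The noise condition of [21] is $\sigma\sqrt{D-d}\lesssim\tau$. Ours does not involve $D$, so the noise vector may be much longer than the diameter of $M$.
3. A low degree can settle the entire topology. For a product of circles, 2-spheres and copies of $SO(3)$, the groups $\pi_1$ and $\pi_2$ give the number of factors of each kind. Among such latent spaces, Corollary 2.2 identifies the homeomorphism type from polynomially many samples.

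## 3 The Algorithmic Framework

The procedure chooses a model and then cleans it twice.

1. For each pair $P,Q\in\mathcal H$ that is not $(4r/5,8\varepsilon/9)$-close, fix sets $A_{PQ}\subset\operatorname{supp}P$ and $A_{QP}\subset\operatorname{supp}Q$, at distance at least $4r/5$ from each other, with
$$P(A_{PQ})+Q(A_{QP})>1+8\varepsilon/9 .$$
2. Say that $P$ *passes* against $Q$ if the fraction of data points strictly closer to $A_{PQ}$ than to $A_{QP}$ is at least $P(A_{PQ})-4\varepsilon/9$.
3. Choose a model $\widehat P$ that passes all of its tests.
4. Return the numbers (1) for $\widehat P$. Return also the $k$-type of any member of $\mathcal C$ that is $(r,\varepsilon)$-close to $\widehat P$.

### 3.1 Remarks on the Steps

The sets in Step 1 exist. Choose $A$ with $P(A)>Q(A^{4r/5})+8\varepsilon/9$, and take $A\cap\operatorname{supp}P$ and $\operatorname{supp}Q\setminus A^{4r/5}$.

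In (1), the first cleaning removes outliers, which could fill in true cycles. The second removes points near gaps in the model, which could create false cycles. Both spaces in (1) are finite unions of balls, so the rank is computed by linear algebra on their nerves. Over $\mathbb R$, it is the rank of the induced map between the kernels of the two combinatorial Laplacians.

The $k$-type in Step 4 is well defined by Theorem 2.3. In Corollary 2.2, it is that of the latent space of the chosen model.

## 4 Analysis of the Two Cleanings

Throughout this section $(M,\nu)\in\mathcal C$ and $q=k+1$.

We want to deform a $q$-dimensional complex in $M$ so that it stays near a given set of large measure. A single random motion does not suffice, because the complex may have arbitrarily many simplices. We give each simplex its own seed and interpolate between the seeds.

### 4.1 Interpolating Seeds

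Let $a=(a_0,\dots,a_q)$ lie in the standard simplex $\Delta^q$. Let $F_a$ be the distribution function of $\sum a_iV_i$, where the $V_i$ are independent and uniform on $[0,1]$. For seeds $\mathbf u=(u_0,\dots,u_q)$ in $[0,1]^m$, define

$$a*\mathbf u=F_a\Big(\sum_i a_iu_i\Big),$$

with $F_a$ applied to each coordinate. This is unchanged if we permute the pairs $(a_i,u_i)$ or delete a pair with $a_i=0$.

**Lemma 4.1.** *The map $(a,\mathbf u)\mapsto a*\mathbf u$ is continuous, and $\|a*\mathbf u-a'*\mathbf u\|_\infty\le2(q+1)\|a-a'\|_1$. If the $u_i$ are independent and uniform, then $a*\mathbf u$ is uniform for each $a$.*

PROOF: Some $a_i$ is at least $1/(q+1)$, so $F_a$ is $(q+1)$-Lipschitz. Changing $a$ to $a'$ changes any weighted sum by at most $\|a-a'\|_1$. Hence it changes the argument of $F_a$ by at most this amount, and the function $F_a$ by at most $q+1$ times this amount. Uniformity follows from the probability integral transform in each coordinate. □

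### 4.2 Large Sets Carry the Skeleton

**Theorem 4.2.** *Let $B\subset M$ be Borel, with $\beta=\nu(M\setminus B)<1/\Theta$. There is a Borel set $B_1\subset M$ with $\nu(M\setminus B_1)\le\Theta\beta$ and the following property.*

*Let $(Y,Y_0)$ be a finite simplicial pair with $\dim Y\le k+1$, and let $f:Y\to M$ be continuous with $f(Y_0)\subset B_1^{\rho}$. Then $f$ is homotopic in $M$, relative to $Y_0$, to a map into $B^{3r+K\rho}$. If $Y_0$ is empty, $f$ is homotopic to a map into $B^{3r}$.*

PROOF: *Part 1: bad seeds.* For $x\in M$ and $T=\{1\}$ or $T=[0,1]$, let

$$\mathcal B(x,T)=\{\mathbf u:\ \Phi(t,a*\mathbf u,x)\notin B^{2r}\text{ for some }t\in T,\ a\in\Delta^q\}.$$

The defining condition is closed in $(x,\mathbf u)$. Write $|\cdot|$ for the uniform measure on tuples of seeds.

Let $J=\lceil4(q+1)^2L/r\rceil$. The points of $\Delta^q$ with coordinates in $J^{-1}\mathbb Z$ form a $(q+1)/J$-net in the $\ell^1$ norm, with at most $(J+q)^q/q!$ elements. Take also an $r/2L$-net of $T$ with at most $2L/r$ elements. By (S1) and Lemma 4.1, rounding $(t,a)$ to these nets moves $\Phi(t,a*\mathbf u,x)$ by at most $r$. So if $\mathbf u\in\mathcal B(x,T)$, then $\Phi(t,a*\mathbf u,x)\notin B^r$ at one of at most

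$$n_0=\frac{2L}{r}\cdot\frac1{q!}\left(\frac{5(q+1)^2L}{r}\right)^q$$

net points. At each net point, $a*\mathbf u$ is uniform. Therefore (S2) and (S3) give

$$|\mathcal B(x,\{1\})|\le n_0C\beta\ \text{ for every }x,\qquad\int|\mathcal B(x,[0,1])|\,d\nu(x)\le n_0C\beta .$$

Put $\eta=1/(2(q+1)!)$, so that $n_0C\le\Theta\eta$. Then $|\mathcal B(x,\{1\})|\le\eta$ for every $x$. Define

$$B_1=\{x\in M:|\mathcal B(x,[0,1])|\le\eta\}.$$

Markov's inequality gives $\nu(M\setminus B_1)\le\Theta\beta$.

*Part 2: subdivision.* Let $O=f^{-1}(B_1^\rho)$, or $O=\emptyset$ if $Y_0$ is empty. Choose a continuous $t:Y\to[0,1]$ that vanishes on $Y_0$ and for which the closure of $\{t<1\}$ lies in $O$. Subdivide $Y$ until every simplex has $f$-image of diameter less than $r/K$, and every simplex meeting $\{t<1\}$ lies in $O$.

For a vertex $v\in O$, choose $x_v\in B_1$ within $\rho$ of $f(v)$, and put $T_v=[0,1]$. For any other vertex, put $x_v=f(v)$ and $T_v=\{1\}$. In both cases $\mathcal B_v=\mathcal B(x_v,T_v)$ has measure at most $\eta$. Moreover, $t(y)\in T_v$ whenever $y$ lies in a simplex with vertex $v$.

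*Part 3: choosing seeds.* We choose a seed $u_s$ for each simplex $s$, in order of increasing dimension. A *flag* is a chain $\phi=(s_0\subset\dots\subset s_j)$ with $\dim s_i=i$. Once its seeds are chosen, put

$$w(\phi)=\big|\{(u_{j+1},\dots,u_q):(u_{s_0},\dots,u_{s_j},u_{j+1},\dots,u_q)\in\mathcal B_{s_0}\}\big| .$$

For $j=q$ this is $0$ or $1$. Let $W(s)$ be the sum of $w(\phi)$ over the flags ending at $s$.

If $s$ is a vertex, the mean of $W(s)$ over $u_s$ is $|\mathcal B_s|\le\eta$. If $\dim s=j\ge1$, Fubini's theorem shows that this mean is the sum of $W$ over the $j+1$ facets of $s$. Choose $u_s$ so that $W(s)$ is at most its mean. By induction,

$$W(s)\le(j+1)!\,\eta\le\tfrac12 .$$

The choice of $u_s$ involves only the faces of $s$. This is why the size of $Y$ plays no role.

Every flag now has $w(\phi)<1$, so its seeds extend to a tuple outside $\mathcal B_{s_0}$. Giving the additional seeds weight zero, we obtain

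$$\Phi\big(t,\ a*(u_{s_0},\dots,u_{s_j}),\ x_{s_0}\big)\in B^{2r}\qquad(t\in T_{s_0},\ a\in\Delta^j).\tag{2}$$

*Part 4: the homotopy.* Each $y\in Y$ is a convex combination, with weights $a$, of the barycenters of the simplices of some flag. Put $u(y)=a*(u_{s_0},\dots,u_{s_j})$. Since seeds of weight zero are ignored, $u$ is well defined and continuous. The maps

$$f_\lambda(y)=\Phi\big(\lambda t(y),u(y),f(y)\big),\qquad0\le\lambda\le1,$$

form a homotopy from $f$ relative to $Y_0$. We have $|f(y)-x_{s_0}|<\rho+r/K$, so (2) and (S1) give $f_1(y)\in B^{3r+K\rho}$. When $Y_0$ is empty, the term $\rho$ is absent. □

### 4.3 Passing to an Approximation

**Proposition 4.3.** *Let $P$ be $(r,\varepsilon)$-close to $\nu$. Let $A$ be a Borel set with $P(A)\ge1-\alpha$, where $\varepsilon\le\alpha<1/(2\Theta)$. All complexes below are finite and of dimension at most $k+1$.*

*(a) Every map $Y\to M$ is homotopic in $M$ to a map into $M\cap A^{4r}$.*

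*(b) There is a Borel set $E\subset A\cap M^r$ with $P(E)\ge1-3\Theta\alpha$ and the following property. If $(Y,Y_0)$ is a pair, $f:Y_0\to E^{4r}$ is a map, and $\Pi f$ extends to a map $Y\to M$, then $f$ extends to a map $Y\to A^R$.*

PROOF: Put $B=M\cap A^r$. Then $\nu(M\setminus B)\le2\alpha<1/\Theta$, and (a) follows from Theorem 4.2.

For (b), put $E=A\cap B_1^r$. Then $P(E)\ge1-\alpha-2\Theta\alpha-\varepsilon\ge1-3\Theta\alpha$. If $z\in E^{4r}$, then $z\in B_1^{5r}$. Hence $|\Pi z-z|<5Kr$ and $\Pi z\in B_1^{10Kr}$.

By Theorem 4.2, the extension of $\Pi f$ can be deformed, relative to $Y_0$, into $B^{3r+10K^2r}\subset A^R$. The straight-line homotopy from $\Pi f$ to $f$ stays in $A^{9Kr}\subset A^R$. By the homotopy extension property, $f$ extends to a map into $A^R$. □

### 4.4 Proof of the Stability Theorem

The set $M$ is a compact Euclidean neighborhood retract. By West's theorem [24], it is homotopy equivalent to a finite complex. We use this as follows.

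(∗) *Every map to $M$ from a finite complex $Y_0$ of dimension at most $k+1$ extends to a $(k+1)$-connected map $Z\to M$, where $Z$ is a finite complex of dimension at most $k+1$ containing a subdivision of $Y_0$.*

Indeed, approximate the map by a simplicial map to a finite model of $M$, and take the $(k+1)$-skeleton of the mapping cylinder. A $(k+1)$-connected map induces bijections on $\pi_i$ and $H_i$ for $i\le k$.

*Part 1 of Theorem 2.3.* Let $\Pi'$ be the retraction for $M'$, and put $A=M^r\cap(M')^r$. Then $P(A)\ge1-2\varepsilon$, and both retractions are defined on $A^R$. Apply Proposition 4.3(b) to $A$ for each of $M$ and $M'$, and let $E$ be the intersection of the resulting sets. Its complement has $P$-mass at most $12\Theta\varepsilon<1/(2\Theta)$.

By (∗) and Proposition 4.3(a), there are $(k+1)$-connected maps $h:Y\to M$ and $h':Y'\to M'$, from finite complexes of dimension at most $k+1$, with images in $E^{4r}$. Extend $\Pi\circ(h\sqcup h')$ to a $(k+1)$-connected map $F:Z\to M$ by (∗). By Proposition 4.3(b), $h\sqcup h'$ extends to $g:Z\to A^R$. Put $F'=\Pi'g:Z\to M'$. It suffices to show that $F'$ induces bijections on $\pi_i$ for $i\le k$.

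Since $F|_Y=h$, the inclusion $Y\subset Z$ induces such bijections. So injectivity can be checked on a map $\phi:S^i\to Y$, $0\le i\le k$. Suppose that $F'\phi=\Pi'h\phi$ extends over the disc. By Proposition 4.3(b) for $M'$, the map $h\phi$ extends over the disc in $A^R$. Applying $\Pi$, it extends in $M$. Since $h$ is $(k+1)$-connected, $\phi$ extends in $Y$. This proves injectivity.

Next, $F'|_{Y'}=h'$. Thus $F'$ is onto, and hence bijective, on components, and every component of $Z$ meets $Y'$. Surjectivity on each $\pi_i$ now follows from that of $h'$.

*Part 2 of Theorem 2.3.* First take $A=S\cap M^r$, which has mass at least $1-\varepsilon$. For any $E$ allowed in (1), (∗) and Proposition 4.3(a) give a $(k+1)$-connected map $h:Y\to M$ with image in $E^{4r}$. It factors as

$$Y\to E^{4r}\to A^R\xrightarrow{\ \Pi\ }M .$$

So the rank in (1) is at least $b_i(M)$.

Conversely, take any allowed $A$, and let $E$ be given by Proposition 4.3(b) with $\alpha=\varepsilon$. Let $\zeta\in H_i(E^{4r})$ satisfy $\Pi_*\zeta=0$. Represent $\zeta$ by a cycle on a finite polyhedron $Y_0\subset E^{4r}$ of dimension at most $i$. Extend $\Pi|_{Y_0}$ to $Z$ by (∗). The cycle bounds in $Z$, and the inclusion of $Y_0$ extends to a map $Z\to A^R$. So $\zeta$ vanishes in $H_i(A^R)$. The rank in (1) is therefore at most $\operatorname{rank}\Pi_*\le b_i(M)$. □

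## 5 Analysis of the Noise

We now prove Theorem 2.1. Let $P\in\mathcal H$ be $(r/5,\varepsilon/9)$-close to $\nu$, and consider its test against some $Q$.

With probability at least $P(A_{PQ})-\varepsilon/9$, the point $X$ lies within $r/5$ of some $a\in A_{PQ}$. Condition on such an $X$. If $X+\xi$ is not strictly closer to $A_{PQ}$ than to $A_{QP}$, then it is at least as close to some $b\in A_{QP}$ as to $a$. With $e=(b-a)/|b-a|$, this implies

$$\langle\xi,e\rangle\ge\tfrac12|b-a|-|X-a|>r/5 .$$

The union bound over $b$ shows that this has probability at most $Ne^{-r^2/50\sigma^2}\le\varepsilon/9$. So each data point counts for $P$ with probability at least $P(A_{PQ})-2\varepsilon/9$.

By Hoeffding's inequality, the observed fraction falls short of its mean by more than $\varepsilon/9$ with probability at most $e^{-2n\varepsilon^2/81}\le\delta/|\mathcal H|$. The adversary lowers it by at most another $\varepsilon/9$. Hence $P$ passes all of its tests with probability at least $1-\delta$, and then Step 3 returns some $\widehat P$.

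Two models cannot pass against each other, since the two regions counted are disjoint and the required fractions sum to more than $1$. So $\widehat P$ and $P$ were not tested against each other, which means that they are $(4r/5,8\varepsilon/9)$-close. Thus $\widehat P$ is $(r,\varepsilon)$-close to $\nu$, and Theorem 2.3 completes the proof. □

## 6 Distributions That Can Be Stirred

Call a stirring *exact*, with constants $(K,L,C)$, if the laws in (S2) and (S3) are at most $C\nu$.

### 6.1 Operations

**Lemma 6.1.**

1. *A product of exactly stirred spaces is exactly stirred, with constants $(\max K_i,\ (\sum L_i^2)^{1/2},\ \prod C_i)$.*
2. *Reweighting $\nu$ by a density between $a$ and $b$ replaces $C$ by $Cb/a$.*
3. *Let $\mathcal X\subset\mathbb R^\ell$ be exactly stirred, and let $F:\mathcal X\to\mathbb R^D$ be $\Lambda$-bi-Lipschitz. Then $F(\mathcal X)$, with the image measure, is exactly stirred with constants $(\Lambda^2K,\Lambda L,C)$. If $\mathcal X$ has reach at least $\tau_0$, then $F(\mathcal X)$ has a retraction with radius $\tau_0/\Lambda$ and constant $3\Lambda^2$.*

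PROOF: For the first claim, stir the factors with independent seeds. For the second, keep the same stirring. For the third, conjugate the stirring by $F$.

To obtain the retraction, extend $F^{-1}$ to a $\Lambda$-Lipschitz map $G:\mathbb R^D\to\mathbb R^\ell$ by Kirszbraun's theorem. Put $\Pi=F\,\Pi_{\mathcal X}\,G$, where $\Pi_{\mathcal X}$ is the nearest point map. If $|z-F(x)|=s<\tau_0/\Lambda$, then $|\Pi_{\mathcal X}G(z)-x|\le2\Lambda s$. Hence $|\Pi z-z|\le(1+2\Lambda^2)s$. □

The cube $[0,1]^\ell$ is exactly stirred by $\Phi(t,u,x)=(1-t,t)*(x,u)$, with constants $(1,8\sqrt\ell,1)$. This follows from Lemma 4.1 and the bound $F_a'\le1/\max a_i$.

### 6.2 Homogeneous Spaces

**Lemma 6.2.** *Let a compact connected Lie group $G$ of dimension $g$ act transitively and isometrically on $\mathcal X$. Suppose $G$ has a bi-invariant Riemannian metric of diameter $\Delta_G$ for which all orbit maps are 1-Lipschitz. Then the invariant measure on $\mathcal X$ is exactly stirred, with constants $(1,\ 6g^{3/2}\Delta_G,\ 4)$.*

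PROOF: Let $\mathfrak t\subset\mathfrak g$ be the Lie algebra of a maximal torus. Let $V\subset\mathfrak t$ be the Voronoi cell at $0$ of the lattice $\ker\exp|_{\mathfrak t}$, and put $\Omega=\operatorname{Ad}(G)V$. Every element of $V$ is a shortest logarithm of its exponential, because any logarithm can be conjugated into $\mathfrak t$, and conjugate torus elements are Weyl conjugate. Hence $|v|\le\Delta_G$ on $\Omega$.

By the Weyl integration formula, $\exp$ carries the normalized measure $j(v)\,dv$ on $\Omega$ to Haar measure. Here $j$ is $\operatorname{Ad}$-invariant, and on $V$ it is the product over positive roots

$$j(h)=\prod_{\alpha>0}\left(\frac{\sin(\alpha(h)/2)}{\alpha(h)/2}\right)^2 .$$

The lattice contains $2\pi$ times each coroot, so $|\alpha(h)|\le2\pi$ on $V$. Therefore $j1_V$ is log-concave. An $\operatorname{Ad}$-invariant function with values in $(-\infty,\infty]$ is convex if its restriction to $\mathfrak t$ is convex [18]. So $j1_\Omega$ is log-concave as well.

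Multiply this density by $e^{-|v|^2/2\Delta_G^2}$ and normalize, which increases it by a factor of at most $\sqrt e$. Caffarelli's theorem [7] says that a probability density of the form $e^{-|v|^2/2\Delta_G^2-\psi(v)}$, with $\psi$ convex, is a $\Delta_G$-Lipschitz image of the standard Gaussian.

Condition each Gaussian coordinate on the central interval $[-b,b]$ of mass $1-1/(2g)$. This increases the joint density by a factor of at most $2$. Since $1/(2g)\le e^{-b^2/2}$, the quantile function of a conditioned coordinate is $6g$-Lipschitz.

Composing these maps gives $v:[0,1]^g\to\Omega$. It is $6g^{3/2}\Delta_G$-Lipschitz for the sup norm, and $\exp v(U)$ has law at most $2\sqrt e<4$ times Haar measure. Put $\Phi(t,u,x)=\exp(tv(u))\,x$. The exponential map is 1-Lipschitz, which gives (S1). The bound on the law gives (S2), and invariance of the measure gives (S3). □

### 6.3 Arbitrary Factors

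**Lemma 6.3.** *Let $\mathcal X$ be a connected closed submanifold with a smooth positive probability density $\nu$. There is $c$ such that, for each $\ell\ge2$, it has an exact stirring with $K,L\le\ell^c$ and $C\le1+1/\ell$.*

PROOF: Choose finitely many smooth $\nu$-preserving vector fields that span every tangent space. In dimension at least two, such fields can be built with compact support in volume-preserving charts. On a circle, use the unit field divided by the density.

Let $\Psi(t,u,\cdot)$ be the composition of their flows for times $ts(2u_i-1)$. For small $s>0$, the map $u\mapsto\Psi(1,u,x)$ is a submersion for every $x$. Thus $\Psi(1,U,x)$ has a density that is bounded above, and is bounded below on a ball of fixed radius about $x$, uniformly in $x$.

By connectedness, a fixed number of independent repetitions has a transition density $Q$ with $\kappa\le Q\le1/\kappa$ relative to $\nu$, for some $0<\kappa<1$. Write $Q=\kappa+(1-\kappa)Q_1$. The Markov kernel $Q_1$ preserves $\nu$ and is at most $2/\kappa$. So the $j$th power of $Q$ has density at most $1+2(1-\kappa)^j/\kappa$.

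Take $j=O(\log\ell)$, and let $\Phi$ be the corresponding composition of copies of $\Psi(t,\cdot,\cdot)$ with independent seeds. Its Lipschitz constants are $e^{O(j)}$, and each $\Phi(t,u,\cdot)$ preserves $\nu$. □

### 6.4 Putting the Pieces Together

We prove Corollary 2.2. Let $\mathcal X$ be a standard latent space of dimension at most $d$.

The product of its Stiefel and Grassmann factors is homogeneous under a product of groups $SO(n)$ and $U(n)$, of total dimension $O(d^2)$. With twice the Frobenius metric, this group has diameter $O(\sqrt d)$ and 1-Lipschitz orbit maps. Apply Lemma 6.2 once to this product. Apply Lemma 6.3, with $\ell=d$, to each factor from the fixed list.

The reach of a product is the least reach of a factor. Stiefel manifolds have reach at least $1$ and Grassmannians at least $1/\sqrt2$, their nearest point maps being the polar factor and a spectral projection. By Lemma 6.1, all the generated distributions lie in one class $\mathcal C$ with $1/\tau,K,L\le d^{O(1)}$ and $C\le4e$. Hence $1/\varepsilon\le d^{O(k+1)}$.

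There are $d^{O(d)}$ latent spaces, and each lies in a ball of radius $d^{O(1)}$ in $\mathbb R^{O(d^2)}$. Round the measure of each to an $r/(20d^a)$-net, and let $\theta$ run over an $r/(20\Lambda_1)$-net of its parameter set. The image measures form a list $\mathcal H$ with

$$\log N\le d^{O(1)},\qquad\log|\mathcal H|\le d^{O(1)}p\log\Lambda_1 .$$

One member can be coupled with the true $\nu$ at distance at most $r/10$. Theorem 2.1 now applies. □

## 7 Lower Bounds

We prove Theorem 2.4. Distinguishing two laws at total variation distance $\gamma$ with probability $2/3$ takes at least $1/(3\gamma)$ samples.

*Part 1.* Take the uniform measures on the unit ball of $\mathbb R^{k+1}$ and on the shell $\{\tau\le|x|\le1\}$. They have different $b_k$ and total variation distance $\tau^{k+1}$. Both sets have reach at least $\tau$. The ball is a bi-Lipschitz image of a cube, so it is stirred with constants depending only on $k$, by Lemma 6.1.

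The shell is a $\tau^{-1}$-bi-Lipschitz image of $S^k\times[\tau,1]$, where the interval has density $p(y)\propto y^k$. It remains to stir the interval. Put $\Phi(t,u,y)=(1-t)y+t(1+u)/2$. Conditions (S1) and (S2) are clear.

For (S3), consider the density of $\Phi(t,U,X)$ at $z$. It is always at most $\min\{p(1)/(1-t),\,2/t\}$, which is at most $c_kp(z)$ when $z\ge1/2$. When $z<1/2$, only values $X\le z$ contribute. That part of the law of $X$ has both density and mass at most $p(z)$. So the density at $z$ is at most $p(z)\min\{1/(1-t),\,2/t\}\le4p(z)$.

*Part 2.* Take a smooth partition of unity $(\chi_i)$ on $\mathbb R/\mathbb Z$, with supports in arcs of length $1/5$. Let $\gamma(\theta)$ be the normalization of the vector with coordinates

$$\chi_i(\theta),\qquad\chi_i(\theta)(2+\cos2\pi\theta),\qquad\chi_i(\theta)(2+\sin2\pi\theta).$$

This is a smooth embedding of the circle in a unit sphere, with nonnegative coordinates. Put $\psi(\theta)=\gamma(\theta_1)\otimes\dots\otimes\gamma(\theta_d)$. The identity

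$$|\psi(\theta)-\psi(\theta')|^2=2-2\prod_i\langle\gamma(\theta_i),\gamma(\theta_i')\rangle$$

shows that $\psi$ is an $O(\sqrt d)$-bi-Lipschitz embedding of the torus. It also shows that the images of two independent uniform points are orthogonal except with probability at most $2^{-d}$.

Let $M_1$ be the image of $\psi$. Let $M_2$ be the union of $M_1$ and a copy in an orthogonal subspace, with equal weights. For $\eta<1/2$, the unit secants of $M_2$ have $\eta$-covering number $(d/\eta)^{O(d)}$. Indeed, the first two derivatives of $\psi$ are $d^{O(1)}$, so secants shorter than $\eta d^{-O(1)}$ are within $\eta$ of unit tangents. Tangents and longer secants are covered using nets in the parameters.

By Dudley's bound, the unit secants have Gaussian width $O(\sqrt{d\log d})$. Let $\Gamma$ have $D$ rows and independent $N(0,1/D)$ entries. On a set of unit vectors of width $w$, the matrix deviation inequality [22] gives $\mathbb E\sup\big||\Gamma v|-1\big|=O((w+1)/\sqrt D)$. So for a suitable $D=O(d\log d)$, the map $\Gamma$ is 2-bi-Lipschitz on $M_2$ with probability at least $0.99$, as in [2].

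On this event, $\Gamma M_1$ and $\Gamma M_2$ are $O(\sqrt d)$-bi-Lipschitz images of $(S^1)^d$ and $(S^1)^d\times\{0,1\}$. By Lemma 6.1, they lie in a class $\mathcal C$ of the stated kind.

The map $\Gamma$ sends orthonormal vectors to independent $N(0,I/D)$ vectors. After averaging over $\Gamma$, the laws of $n$ samples from $\Gamma M_1$ and from $\Gamma M_2$ are therefore within $n^22^{-d}$ in total variation. A rule that finds $b_0$ throughout $\mathcal C$ succeeds with probability at least $0.66$ under each averaged law. Hence $n^22^{-d}\ge0.32$, which gives the claim.

*Part 3.* Compare a round $d$-sphere of radius $2$ with its union with a unit $d$-sphere at distance $2$ from it. The total variation distance between their uniform measures is less than $2^{-d}$. □

## 8 Conclusions

For distributions that can be stirred, low-degree topology is determined by the bulk of the measure. Any model that is accurate outside a set of mass $\varepsilon$ determines the $k$-type, even if it is wrong on exponentially many small balls. When the condition numbers are polynomial in $d$ and the degree is fixed, topology is therefore learnable from a sample polynomial in $d$ and in the description length of a good model.

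Two problems remain. One is to evaluate (1) efficiently for a model given as a sampler. The other is to find further geometric conditions, such as nonnegative curvature, that imply Theorem 4.2 with polynomial constants.
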